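# Efficient Learnability of Neuro-Symbolic Tasks Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Li showed that a neuro-symbolic (NeSy) task is statistically learnable exactly when its derived constraint satisfaction problem (DCSP) has a unique solution. We ask which tasks are learnable in polynomial time, and prove that no algorithm can tell unless NP = RP. This holds for knowledge bases given as finite tables with four inputs. By contrast, solving the DCSP without the uniqueness promise has a decidable tractability criterion. For general tasks, we characterize the circuit complexity of learning the concepts on which all solutions agree. Up to polynomials, it is that of explicit promise CSPs derived from the knowledge base, and every finite promise CSP occurs in this way. The proof also shows that tractability of finite promise CSPs is undecidable unless P = NP.

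## 1. Introduction

A hybrid neuro-symbolic system, such as DeepProbLog (Manhaeve et al., 2018) or abductive learning (Dai et al., 2019), applies a classifier $f$ to raw inputs $\boldsymbol x=(x_1,\dots,x_m)$. A knowledge base $\sigma$ then turns the predicted concepts into an answer. Training reveals the correct answer $y$ but hides the true concepts $g(x_i)$. The system can therefore estimate the first of the following risks, while its purpose is to control the second:

$$R_{\rm NeSy}(f)=\Pr[\sigma(f(\boldsymbol x))\ne y],\qquad R_{0/1}(f)=\Pr[f(x)\ne g(x)].$$

He and Li (2025) treat each cluster of inputs as a variable and each example as a constraint. The concepts are learnable if and only if this DCSP has one solution. Their theorem counts samples and leaves the search to a solver. Learnability in the sense of Valiant (1984) also requires polynomial time. This raises the other half of their question: *for which knowledge bases can the unique solution be found efficiently as the number of clusters grows?*

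The CSP dichotomy theorem (Bulatov, 2017; Zhuk, 2020) appears to answer this. It gives a finite test on $\sigma$ that separates polynomial-time DCSPs from NP-complete ones. However, a learner needs to succeed only when the data identify the concepts, and identifying data may be much easier than arbitrary data (Example 1). We show that no effective test can account for this difference.

**Theorem 1.1 (Informal).** *From a Turing machine $M$, one can compute a finite, statistically learnable NeSy task with the following properties.*

- *If $M$ runs forever, a polynomial-time learner recovers every concept that the data determine, under every distribution.*
- *If $M$ halts, learning is NP-hard under randomized reductions, even when the DCSP has a unique solution and concept error $1/2$ is allowed.*

Theorem 4.4 is the formal statement. Consequently, if NP ≠ RP, every checkable sufficient condition for efficient learnability misses some efficiently learnable task.

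We also identify what does govern the difficulty. Theorem 4.7 shows that recovering determined concepts is equivalent, for circuits, to solving certain *derived promise CSPs*. Theorem 4.1 shows conversely that every finite promise CSP is equivalent to such a recovery problem.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the results, including a consequence for ensembles of tasks. Sections 5 and 6 give limitations and conclusions. Longer proofs are in the appendix.

## 2. Related Works

Most NeSy theory concerns identifiability and sample size. Marconato et al. (2023) analyze reasoning shortcuts. Wang et al. (2023) and Tao et al. (2024) give sufficient conditions for learning, based on unambiguity and on matrix rank. He and Li (2025) give the DCSP criterion, and Takemura et al. (2026) prove that checking shortcut-freeness is coNP-complete.

In constraint satisfaction, Juban (1999) and Lagerkvist and Nordh (2019) study how to decide whether a solution is unique. Jonsson and Krokhin (2004) study how to decide whether a variable has the same value in all solutions. In our setting these properties are promised and the values are sought, as in Valiant and Vazirani (1986).

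Earlier undecidability results for learnability concern infinite hypothesis classes (Ben-David et al., 2019; Caro, 2023). Here the input is a finite table, and statistical learnability is decidable.

The closest technical work is that of Larrauri (2025). He proved that it is undecidable whether specified linear and affine relaxations solve a given promise CSP. We borrow his idea of placing a tiling problem inside the solutions of a relaxation. Failure of a relaxation does not exclude other algorithms, and our new encoding makes the absence of a tiling imply NP-hardness.

Our reduction uses the standard long-code method (Barto et al., 2021). Lemma A.2 is a variant of the combinatorial gap theorem of Barto and Kozik (2022). Lemma A.3 adapts Ko's (1983) argument for P-selective sets. We prove both in the form needed.

## 3. Preliminaries

Write $[n]=\{1,\dots,n\}$. Functions act on tuples coordinatewise.

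### 3.1 Problem Setup

A *task* $\mathcal T$ is a table $\sigma:\mathcal Z^m\to\mathcal Y$, where $\mathcal Z$ is a set of $L\ge2$ concepts. An *instance* consists of variables and constraints $(\boldsymbol x,y)$, where $\boldsymbol x$ is an $m$-tuple of variables. A *solution* is an assignment $V$ of concepts with $\sigma(V(\boldsymbol x))=y$ for every constraint. A variable of a satisfiable instance is *determined* if all solutions agree on it.

Following He and Li, we assume that raw inputs have been grouped into clusters, each containing a single concept. They take exactly $L$ clusters, so a fixed task gives a search of constant size. We allow $n$ clusters, as when a digit has many writing styles. The labeling function is an arbitrary map $g:[n]\to\mathcal Z$.

Examples are $(\boldsymbol x,\sigma(g(\boldsymbol x)))$, where $\boldsymbol x\in[n]^m$ is drawn from a distribution $\mathcal D$. Every point of its support has probability at least $\kappa$. The *DCSP* is the instance formed by all examples in the support, on the clusters that occur in them. Concept risk is measured at a uniformly random coordinate of $\boldsymbol x$.

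### 3.2 Efficient Learnability

**Definition 3.1.** Consider randomized learners that receive $n,\kappa,\epsilon,\delta$ and independent examples, and run in time polynomial in $n,1/\kappa,1/\epsilon,1/\delta$.

- $\mathcal T$ is *efficiently learnable* if such a learner achieves $R_{0/1}(f)\le\epsilon$ with probability at least $1-\delta$ whenever the DCSP has a unique solution.
- $\mathcal T$ is *strongly learnable* if, for every $g$ and $\mathcal D$, such a learner achieves $\Pr[f(x)\ne g(x)\text{ and }x\text{ is determined}]\le\epsilon$ with probability at least $1-\delta$.

Strong learnability implies efficient learnability. It bounds the concept risk by $\epsilon$ plus the mass of the undetermined clusters, which corresponds to He and Li's disagreement bound $d/L$.

**Example 1.** Let $\mathcal Z=\{0,1\}\cup(\{100,010,001\}\times\{1,2\})$ and $m=4$. Put $\sigma(\boldsymbol z)=\top$ if $z_4=(z_1z_2z_3,i)$ for some $i$, and $\sigma(\boldsymbol z)=\boldsymbol z$ otherwise. The $\top$-constraints express 1-in-3 SAT, so solving the DCSP is NP-hard.

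Now suppose the solution is unique. The fourth cluster of every $\top$-example must be revealed by another example, since otherwise its index $i$ could be switched. Its concept spells out the other three. The task is thus efficiently learnable.

The *recovery problem* for $\mathcal T$ asks for the value of a given determined variable in a satisfiable instance. Let $r_{\mathcal T}(n)$ be its Boolean circuit complexity on $n$ variables. Instances are encoded with one bit per possible constraint.

**Lemma 3.2.** *If recovery is solvable in polynomial time, then $\mathcal T$ is strongly learnable from $\lceil\kappa^{-1}\ln(1/(\kappa\delta))\rceil$ examples. If $\mathcal T$ is strongly learnable, then $r_{\mathcal T}$ is polynomially bounded.*

*Proof.* The first part is He and Li's sampling argument. There are at most $1/\kappa$ constraints, and each is missed with probability at most $\kappa\delta$. So with probability at least $1-\delta$ we see the whole DCSP, and we run recovery on every variable.

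For the second part, take a satisfiable instance with $N$ constraints. Sample them with dyadic probabilities of at least $1/(2N)$. This is a legal source of examples, with any solution serving as $g$. Accuracy $\epsilon<1/(2mN)$ forces correctness on every determined variable. Take majority votes and fix the random bits (Adleman, 1978). ∎

The same proof shows that $r_{\mathcal T}$ is polynomially bounded exactly when a strong learner with polynomial advice exists.

### 3.3 Promise Constraint Satisfaction

Write $I\to P$ if there is a homomorphism between the relational structures $I$ and $P$. A *template* is a pair of finite nonempty structures with $P\to Q$. The problem $\mathrm{PCSP}(P,Q)$ is to accept the *yes-instances* $I\to P$ and reject the *no-instances* $I\not\to Q$. Either answer is allowed on other inputs.

A *witness-preserving reduction* from 3SAT is a polynomial-time map $\varphi\mapsto J_\varphi$ with two properties:

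- If $\varphi$ is unsatisfiable, then $J_\varphi\not\to Q$.
- From $\varphi$ and a satisfying assignment, a homomorphism $J_\varphi\to P$ is computable in polynomial time.

## 4. Learnability Analysis

### 4.1 From Promise Problems to Tasks

We first build a task in which a concept can be determined only for a reason that a PCSP algorithm can detect.

Fix a template $(P,Q)$ with disjoint universes. Add a binary relation that is full in both structures. This does not change the problem, and it lets us make any instance connected. Put

$$D=P\cup\{\bot\},\qquad \mathcal Z_0=D\ \sqcup\ \big((P\cup Q)\times\{1,2\}\big).$$

Concepts in $D$ are *tight*, and the others are *loose*. Set $\mathrm{base}(d)=d$ for $d\in D$ and $\mathrm{base}(u,i)=u$. The *value* $\mathrm{val}(z)$ is $\mathrm{base}(z)$ if that lies in $P$, and is $\bot$ otherwise. We use two kinds of relations on $\mathcal Z_0$.

- **Template relations.** For each symbol $R$, the relation $\widehat R$ holds when the tuple of bases lies in $R^P\cup R^Q\cup\{(\bot,\dots,\bot)\}$.
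- **Gates.** For each $h:D^2\to D$, the relation $G_h(z_1,z_2,z_3)$ requires that $\mathrm{val}(z_3)=h(\mathrm{val}(z_1),\mathrm{val}(z_2))$, and that $z_3$ be tight whenever $z_1$ and $z_2$ are both tight.

Pad these relations to their largest arity, which we call $m-1$, using coordinates that range freely over $\mathcal Z_0$. Form $\mathcal Z$ by adding to $\mathcal Z_0$ a new concept, called a *tag*, for each relation. The task $\mathcal T(P,Q)$ is

$$\sigma(z_1,\dots,z_m)=\begin{cases}z_1&\text{if $z_1$ is a tag whose relation contains }(z_2,\dots,z_m),\\ (z_1,\dots,z_m)&\text{otherwise.}\end{cases}$$

In particular, the answer to $(z,\dots,z)$ reveals $z$. Hence, with one cluster per concept and full support, the DCSP has a unique solution. The task is learnable in He and Li's sense.

**Theorem 4.1.** *Let $\mathcal T=\mathcal T(P,Q)$.*

1. *If $\mathrm{PCSP}(P,Q)$ is solvable in polynomial time, then $\mathcal T$ is strongly learnable.*
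2. *Suppose 3SAT has a witness-preserving reduction to $\mathrm{PCSP}(P,Q)$. If $\mathcal T$ is efficiently learnable, even only for $\epsilon=1/2$ and $\delta=1/3$, then NP = RP.*
3. *$r_{\mathcal T}$ is polynomially bounded if and only if $\mathrm{PCSP}(P,Q)$ has polynomial-size circuits.*

The proof is in Appendix A.3. A loose concept has a twin, so it is determined only if an answer reveals it. Tightness can be forced in three ways: by a revealing answer, by a component with no homomorphism to $Q$, or by a gate with tight inputs. A learner with a PCSP algorithm can follow all three.

### 4.2 Rulers

A *tile set* is a finite nonempty set $W$ with relations $\mathrm{Hor},\mathrm{Ver}\subseteq W^2$. A *tiling* of a grid is a map $\tau$ into $W$ such that, wherever the cells exist,

$$(\tau(i,j),\tau(i+1,j))\in\mathrm{Hor},\qquad(\tau(i,j),\tau(i,j+1))\in\mathrm{Ver}.$$

Given a tiling of $\mathbb N^2$ and a probability measure, we can measure two sets in units of a third set $U$, round down, and read the tile at those coordinates. The next definition records this procedure without numbers.

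**Definition 4.2.** A *ruler* on a finite set $\Omega$ consists of a binary relation $\preceq$ on its subsets, a ternary relation $\mathrm{Same}$ on its subsets, and a map $t$ from triples of subsets to $W$. Call $A$ *null* if $A\preceq\varnothing$. We require:

- **(R1)** $\preceq$ is a total preorder extending inclusion. The set $\Omega$ is not null, and a union of two null sets is null.

For all pairwise disjoint $U,A,B,C$ with $U$ not null, we also require:

- **(R2)** $\mathrm{Same}(U,A,C)$ implies $C\prec U$.
- **(R3)** $\mathrm{Same}(U,A,B)$ and $\mathrm{Same}(U,A\cup B,C)$ imply $\mathrm{Same}(U,A,B\cup C)$.
- **(R4)** $\mathrm{Same}(U,A,C)$ implies $t(U,A,B)=t(U,A\cup C,B)$ and $t(U,B,A)=t(U,B,A\cup C)$.
- **(R5)** If $C\preceq U$ and $\mathrm{Same}(U,A,C)$ fails, then
$$(t(U,A,B),\,t(U,A\cup C,B))\in\mathrm{Hor},\qquad (t(U,B,A),\,t(U,B,A\cup C))\in\mathrm{Ver}.$$

Informally, $\mathrm{Same}(U,A,C)$ says that adding $C$ to $A$ does not change the rounded measurement.

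For a ruler $\rho$ on $\Omega$ and a map $\pi:\Omega\to\Omega'$, define $\rho^\pi$ by evaluating $\rho$ on preimages. Preimages preserve Boolean operations, so $\rho^\pi$ is a ruler on $\Omega'$.

Our template has one binary symbol for each $\pi:[8]\to[8]$.

- The structure $P$ has universe $[8]$ and relations $\{(i,\pi(i))\}$.
- The structure $Q_W$ has the finitely many rulers on $[8]$ as its universe, and relations $\{(\rho,\rho^\pi)\}$.

To check that $P\to Q_W$, fix a tile $t_0$. Let $\rho_i$ have $t\equiv t_0$, let $\mathrm{Same}$ always hold, and let $A\preceq B$ mean that $i\in A$ implies $i\in B$. A set disjoint from a non-null set is then null, which gives (R2). The other axioms are immediate, and $\rho_i^\pi=\rho_{\pi(i)}$.

**Theorem 4.3.** *If $W$ tiles $\mathbb N^2$, then linear programming solves $\mathrm{PCSP}(P,Q_W)$ in polynomial time. Otherwise, 3SAT has a witness-preserving reduction to $\mathrm{PCSP}(P,Q_W)$.*

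*Proof Sketch.* A tiling turns every fractional solution into an assignment of rulers. Conversely, a ruler whose points are all small contains a tiling of a large square. Without a tiling, every ruler therefore has a nonempty bounded list of heavy points. These lists can be decoded into a satisfying assignment. The full proof is in Appendix A.1.

### 4.3 Undecidability of Efficient Learnability

We use the theorem of Berger (1966): from a Turing machine $M$, one can compute a tile set $W_M$ that tiles the plane if and only if $M$ does not halt on empty input. By compactness, tiling the plane, tiling $\mathbb N^2$ and tiling all finite squares are equivalent.

**Theorem 4.4.** *There is an algorithm that maps each Turing machine $M$ to a task $\mathcal T_M$ with $m=4$, such that:*

- *With one cluster per concept and full support, the DCSP of $\mathcal T_M$ has a unique solution.*
- *If $M$ does not halt, then $\mathcal T_M$ is strongly learnable.*
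- *If $M$ halts and NP ≠ RP, then $\mathcal T_M$ is not efficiently learnable, even for $\epsilon=1/2$ and $\delta=1/3$.*

*Proof.* Take $\mathcal T_M=\mathcal T(P,Q_{W_M})$. The rulers on $[8]$ can be enumerated, so the table is computable. Template relations are binary and gates are ternary, so $m=4$. The first claim was noted in Section 4.1. The other two follow from Theorems 4.1 and 4.3. ∎

Berger's theorem and Theorem 4.3 also show directly that polynomial-time solvability of finite promise CSPs is undecidable unless P = NP.

**Corollary 4.5.**

1. *If NP = RP, every task is strongly learnable. Otherwise, neither the efficiently learnable tasks nor the strongly learnable tasks form a recursively enumerable set.*
2. *Let $\mathsf F$ be a consistent, recursively axiomatized extension of ZFC + "NP ≠ RP". There is a strongly learnable task whose efficient learnability is not provable in $\mathsf F$.*

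*Proof.* If NP = RP, a solution of the sampled DCSP can be found in randomized polynomial time, and the sampling argument of Lemma 3.2 applies. Otherwise, Theorem 4.4 reduces non-halting to membership in either set.

For the second claim, let $M$ search for a contradiction in $\mathsf F$. It never halts, so $\mathcal T_M$ is strongly learnable. Theorem 4.4 is provable in ZFC. Hence a proof in $\mathsf F$ that $\mathcal T_M$ is efficiently learnable would yield a proof in $\mathsf F$ of its own consistency. This contradicts Gödel's second incompleteness theorem. ∎

### 4.4 Derived Promise Constraint Satisfaction Problems

Although no effective criterion exists, recovery has an exact description for every task. Extend instances by allowing any set of variables to be *marked*.

**Definition 4.6.** For distinct concepts $a,b$, the *derived promise CSP* is $\Pi_{ab}=\mathrm{PCSP}(\Gamma_a,E_b)$, where:

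- $\Gamma_a$ has universe $\mathcal Z$ and relations $\sigma^{-1}(y)$. Its only marked element is $a$.
- $E_b$ consists of all maps $e:\mathcal Z\to\mathcal Z$. Its relation for $y$ contains $(e_1,\dots,e_m)$ if $\sigma(\boldsymbol z)=y$ always implies $\sigma(e_1(z_1),\dots,e_m(z_m))=y$. A map $e$ is marked if $e(b)\ne b$.

Constant maps give $\Gamma_a\to E_b$. The structure $E_b$ is a case of the standard exponential construction. A homomorphism into it is a reasoning shortcut that may vary between clusters and must move $b$ at the marked ones.

Let $s_{ab}(n)$ be the circuit complexity of $\Pi_{ab}$ on $n$ variables, and put

$$s_{\mathcal T}(n)=\max_{a\ne b}\ \min\{s_{ab}(n),s_{ba}(n)\}.$$

**Theorem 4.7.** *For every task $\mathcal T$ there is a polynomial $p$ such that*

$$r_{\mathcal T}(n)\le p(n)\,(s_{\mathcal T}(n)+1),\qquad s_{\mathcal T}(n)\le p(n)\,(r_{\mathcal T}(2Ln+1)+1).$$

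*Thus $\mathcal T$ is strongly learnable with polynomial advice if and only if $s_{\mathcal T}$ is polynomially bounded.*

The proof is in Appendix A.4.

### 4.5 Ensembles of Tasks

In an *ensemble*, tasks share their concepts and clusters, and each example names the task that produced it. He and Li propose ensembles as a way to remove ambiguity. Their computational effect cannot be predicted in general.

**Corollary 4.8.** *If NP ≠ RP, it is undecidable whether an ensemble of two tasks is efficiently learnable, even when both tasks are promised to be strongly learnable.*

*Proof.* Split $\mathcal T_M$ into two tasks on the same concepts. The first recognizes only the tags of template relations, and the second only the tags of gates. Each reveals its whole input in all other cases.

In the first task, an unrevealed variable with value in $P$ can always be made loose. A loose unrevealed variable can be switched to its twin. Every determined variable is therefore revealed or equal to $\bot$, and recovery is immediate.

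The second task has no template constraints, so the algorithm of Appendix A.3 works without any PCSP calls. For the ensemble, both that algorithm and the hard instances of Appendix A.3 apply unchanged. The ensemble is thus efficiently learnable exactly when $M$ does not halt. ∎

## 5. Limitation

The tasks $\mathcal T_M$ have very large concept spaces, and the lower bound uses worst-case distributions. Effective criteria may still exist for small concept spaces, special families of knowledge bases or special distributions.

We exclude an effective classification, but not a non-effective dichotomy between easy and NP-hard tasks. Theorem 4.7 and part 3 of Theorem 4.1 concern circuits, and we do not know uniform versions. We also have no analogue of Theorem 4.7 for learners that need to succeed only on uniquely solvable DCSPs.

## 6. Conclusion

Uniqueness of the DCSP solution decides whether concepts can be identified. Unless NP = RP, no computable property of the knowledge base decides whether they can be identified in polynomial time. The difficulty of recovering determined concepts is governed by promise constraint satisfaction, and every finite promise CSP arises from some task.

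# Appendix

## A. Proofs

### A.1 Proof of Theorem 4.3

**When a tiling exists.** Let $\tau$ tile $\mathbb N^2$. For a probability measure $\mu$ on $[8]$, put $\ell_U(A)=\lfloor\mu(A)/\mu(U)\rfloor$, with $\ell_U\equiv0$ if $\mu(U)=0$. Define $\rho_\mu$ by

$$\begin{aligned}A\preceq B&\iff\mu(A)\le\mu(B),\\ \mathrm{Same}(U,A,C)&\iff\ell_U(A\cup C)=\ell_U(A),\\ t(U,A,B)&=\tau(\ell_U(A),\ell_U(B)).\end{aligned}$$

Axioms (R1), (R3) and (R4) are immediate. Suppose $\mu(U)>0$. Adding a disjoint set of measure at least $\mu(U)$ increases $\ell_U$, which gives (R2). Adding one of measure at most $\mu(U)$ increases $\ell_U$ by at most one, which gives (R5). So $\rho_\mu$ is a ruler. Moreover $\rho_\mu^\pi=\rho_{\pi_*\mu}$, where $\pi_*\mu$ is the image measure.

Given an instance $I$, test whether there are probability measures $\mu_v$ with $\mu_v=\pi_*\mu_u$ for every constraint $(u,v)$ with symbol $\pi$. This is a linear program. If $I\to P$, point masses solve it. If it is feasible, then $v\mapsto\rho_{\mu_v}$ is a homomorphism to $Q_W$. Feasibility therefore solves the promise problem. The algorithm never needs to compute $\tau$.

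**When no tiling exists.** Fix $N$ such that $\{0,\dots,N\}^2$ cannot be tiled, and put $K=2N+1$. Call a point $\omega$ *heavy* for a ruler if there are no pairwise disjoint sets $A_1,\dots,A_K$ with $\{\omega\}\preceq A_i$ for all $i$.

**Lemma A.1.** *Every ruler has at least one and fewer than $K$ heavy points. If $\omega$ is heavy for $\rho$, then $\pi(\omega)$ is heavy for $\rho^\pi$.*

*Proof.* Among any $K$ distinct points, a $\preceq$-smallest one is not heavy, as the $K$ singletons show. This gives the upper bound.

Suppose $K$ disjoint sets witness that $\pi(\omega)$ is not heavy. Their preimages are disjoint, and each is $\succeq\pi^{-1}(\pi(\omega))\succeq\{\omega\}$. So $\omega$ is not heavy.

For existence, let $U=\{\omega\}$ be a $\preceq$-largest singleton. By (R1), it is not null. Suppose $\omega$ is not heavy. At most one witnessing set contains $\omega$, so there are pairwise disjoint sets

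$$A^1,\dots,A^N,\ B^1,\dots,B^N\ \succeq\ U$$

that avoid $\omega$. They are not null, and hence are nonempty.

Starting from $\varnothing$, add the points of $A^1$ one at a time, then those of $A^2$, and so on. Call a step from $A$ to $A\cup\{a\}$ a *tick* if $\mathrm{Same}(U,A,\{a\})$ fails. Each block $A^i$ contains a tick. Otherwise, repeated use of (R3) gives

$$\mathrm{Same}(U,\ A^1\cup\dots\cup A^{i-1},\ A^i),$$

and (R2) then gives $A^i\prec U$, a contradiction. Let $A(0)=\varnothing$, and let $A(i)$ be the set just after the $i$th tick, for $i\le N$. Define $B(0),\dots,B(N)$ in the same way.

Put $\tau(i,j)=t(U,A(i),B(j))$. The passage from $A(i)$ to $A(i+1)$ consists of non-ticks followed by one tick. By (R4), the non-ticks leave the tile unchanged. Every singleton is $\preceq U$, so (R5) applies to the tick. Hence $(\tau(i,j),\tau(i+1,j))\in\mathrm{Hor}$. The second halves of (R4) and (R5) give the vertical condition in the same way. Thus $\tau$ tiles $\{0,\dots,N\}^2$, contrary to the choice of $N$. ∎

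Let $\varphi$ be a 3CNF formula with at least one variable, and put $k=K+8^K$. For each set $S$ of at most $k$ variables, let $\Omega_S$ be the set of assignments to $S$ that satisfy every clause whose variables lie in $S$.

**Lemma A.2.** *Suppose there are lists $\mathcal L_S\subseteq\Omega_S$, for all $|S|\le k$, such that $1\le|\mathcal L_S|<K$ and $\mathcal L_{S'}|_S\subseteq\mathcal L_S$ whenever $S\subseteq S'$. Then $\varphi$ is satisfiable.*

*Proof.* Call $j\in[K]$ *attainable* if some $S$ with $|S|\le j-1$ satisfies

$$\big|\mathcal L_{S\cup F}|_S\big|\ge j\quad\text{for all }F\text{ with }|F|\le8^{K-j}.\tag{1}$$

The number $1$ is attainable, with $S=\varnothing$, and $K$ is not. Choose an attainable $j$ such that $j+1$ is not attainable, and fix $S$ as in (1).

For each variable $x$, the set $S\cup\{x\}$ fails to witness that $j+1$ is attainable. So there is a set $F_x\ni x$ with

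$$|F_x|\le8^{K-j-1}+1,\qquad\big|\mathcal L_{S\cup F_x}|_{S\cup\{x\}}\big|\le j.\tag{2}$$

A union of four such sets has at most $8^{K-j}$ elements.

Fix a variable $x_0$ and put $\Lambda=\mathcal L_{S\cup F_{x_0}}|_S$. By (1) and (2), $|\Lambda|=j$. If $F\supseteq F_{x_0}$ and $|F|\le8^{K-j}$, then $\mathcal L_{S\cup F}|_S$ is contained in $\Lambda$ and has at least $j$ elements. It therefore equals $\Lambda$.

For each variable $x$, consider

$$\Lambda_x=\mathcal L_{S\cup F_{x_0}\cup F_x}\big|_{S\cup\{x\}}.$$

This set has at most $j$ elements by (2), and it projects onto $\Lambda$. Each element of $\Lambda$ thus has exactly one extension in $\Lambda_x$. Fix $\lambda\in\Lambda$, and let $w(x)$ be the value at $x$ of its extension.

Take a clause with variables $x,x',x''$, not necessarily distinct. Put $F=F_{x_0}\cup F_x\cup F_{x'}\cup F_{x''}$. Some $\beta\in\mathcal L_{S\cup F}$ extends $\lambda$. Its restriction to $S\cup\{x\}$ lies in $\Lambda_x$, so $\beta(x)=w(x)$. The same holds for $x'$ and $x''$. Since $\beta$ satisfies the clause, so does $w$. ∎

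**The reduction.** The instance $J_\varphi$ has a variable $v(S,\alpha)$ for every $|S|\le k$ and every map $\alpha:\Omega_S\to[8]$. It has two kinds of constraints:

- For each $\pi:[8]\to[8]$, the pair $(v(S,\alpha),\,v(S,\pi\circ\alpha))$ carries the symbol $\pi$.
- For $S\subseteq S'$, the pair $(v(S,\alpha),\,v(S',\alpha\circ\mathrm{res}))$ carries the identity symbol. Here $\mathrm{res}:\Omega_{S'}\to\Omega_S$ is restriction.

Since $k$ is constant, $J_\varphi$ is computable in polynomial time. A satisfying assignment $w$ gives the homomorphism $v(S,\alpha)\mapsto\alpha(w|_S)$ into $P$.

Conversely, let $v(S,\alpha)\mapsto\rho_{S,\alpha}$ be a homomorphism into $Q_W$. We assemble a ruler $\rho_S$ on each $\Omega_S$. Identify $[8]$ with $\{0,1\}^3$, and let $H_i$ be the set of points whose $i$th coordinate is $1$. For $A,B,C\subseteq\Omega_S$, let $\chi_{ABC}:\Omega_S\to[8]$ record membership in the three sets. Define the data of $\rho_S$ at $(A,B,C)$ to be the data of $\rho_{S,\chi_{ABC}}$ at $(H_1,H_2,H_3)$. For the binary relation $\preceq$, take $C=\varnothing$ and compare $H_1$ with $H_2$.

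We claim that

$$\rho_S^\alpha=\rho_{S,\alpha}\quad\text{for every }\alpha:\Omega_S\to[8].\tag{3}$$

Let $A',B',C'\subseteq[8]$ have membership map $\pi$ and preimages $A,B,C$ under $\alpha$. Then $\pi\circ\alpha=\chi_{ABC}$. The first kind of constraint gives $\rho_{S,\chi_{ABC}}=\rho_{S,\alpha}^\pi$. Evaluating at $(H_1,H_2,H_3)$ proves (3).

Each instance of a ruler axiom involves at most three arbitrary sets or four disjoint sets. These cut $\Omega_S$ into at most eight parts. Choose $\alpha$ with these parts as its nonempty fibers. The images of the sets have the same inclusions, unions and disjointness, so (3) transfers the axiom from $\rho_{S,\alpha}$ to $\rho_S$. Also, $\Omega_S=\alpha^{-1}([8])$ is not null. Thus $\rho_S$ is a ruler.

The second kind of constraint gives $\rho_{S'}^{\mathrm{res}}=\rho_S$. Let $\mathcal L_S$ be the set of heavy points of $\rho_S$. By Lemma A.1, these lists satisfy the hypotheses of Lemma A.2. Hence $\varphi$ is satisfiable. ∎

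### A.2 A Selection Lemma

**Lemma A.3.** *Let $\Pi_1,\Pi_2$ be promise problems on $\ell$-bit inputs. Suppose a circuit $C(I_1,I_2)$ of size $s$, with outputs in $\{1,2\}$, returns $1$ on every (yes, no) pair and $2$ on every (no, yes) pair. Then $\Pi_1$ or $\Pi_2$ has a circuit of size $O(\ell(s+1))$.*

*Proof.* Start with the sets $Y_1,Y_2$ of all yes-instances. While both are nonempty, $C$ takes one of its values on at least half of $Y_1\times Y_2$.

If that value is $1$, some $I_2\in Y_2$ has $C(I_1,I_2)=1$ for at least half of the $I_1\in Y_1$. Store $I_2$ and delete those $I_1$. If the value is $2$, act symmetrically. After at most $2\ell+2$ rounds, one set is empty, say $Y_1$.

Accept $I_1$ if $C(I_1,I_2)=1$ for some stored $I_2$. Every yes-instance is accepted, because it was deleted. Every no-instance is rejected, because each stored $I_2$ is a yes-instance. ∎

### A.3 Proof of Theorem 4.1

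A constraint whose answer is a tuple *pins* each of its variables to a stated concept. A constraint whose answer is a tag pins its first variable to that tag and imposes the corresponding relation on the others. After setting the tag variables aside, a satisfiable instance therefore consists of pins, template constraints and gates over $\mathcal Z_0$.

Conversely, any such system can be written as an instance. Use one extra variable for each tag that occurs, pad with repeated variables, and pin $x$ by a constraint on $(x,\dots,x)$.

A *component* is a connected component formed by the template constraints, ignoring padded coordinates. We regard it as a PCSP instance. Two facts follow from the definitions.

- **(F1)** In a solution, the bases on a component form a homomorphism to $P$, or form a homomorphism to $Q$, or are all $\bot$.
- **(F2)** An unpinned variable that is loose in some solution is not determined. Only pins can distinguish $(u,1)$ from $(u,2)$.

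**Part 1.** Given a satisfiable instance, apply the following rules until nothing changes. Each declares some variables *known* and records their values in $D$.

1. A variable pinned to $z$ is known, with value $\mathrm{val}(z)$.
2. If the PCSP algorithm rejects a component, all its variables are known, with value $\bot$.
3. If a variable is known with value $\bot$, so is every variable of its component.
4. If both inputs of a gate $G_h$ are known, its output is known, with the value prescribed by $h$.

This takes polynomial time. Every recorded value holds in all solutions. For rules 2 and 3, this follows from (F1) and the fact that a rejected component has no homomorphism to $P$.

For a pinned variable, output its pin. For any other known variable, output the tight concept equal to its recorded value. By (F2), these outputs are correct whenever the variable is determined. It remains to show that unknown variables are not determined.

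Take a solution $V$ and modify it as follows.

- Leave known variables unchanged.
- Give each unknown variable of value $p\in P$ the concept $(p,1)$.
- If an unknown variable has value $\bot$, then its whole component has value $\bot$ by (F1) and is unknown by rule 3. By rule 2 the component was accepted, so it has a homomorphism $q$ to $Q$. Give each of its variables $u$ the concept $(q(u),1)$.

Pins and template constraints still hold, and no value has changed. Every unknown variable is now loose. If both inputs of a gate are tight, then both are known, and rule 4 makes the output known as well. All three variables are then unchanged, so the gate holds.

We have a solution in which every unknown variable is loose. By (F2), none of them is determined. Recovery is therefore solvable in polynomial time, and Lemma 3.2 gives strong learnability.

**Part 2.** We use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every 3CNF formula that has exactly one, then NP = RP.

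Encode true by a fixed element of $P$ and false by $\bot$. All binary operations on $D$ are available as gates. Hence any polynomial-time function from Boolean strings to $D$ is computed by an efficiently constructible acyclic circuit of gates. A unary gate is a gate with a repeated input.

Let $\varphi$ have exactly one satisfying assignment $w$. For each variable index $i$ and each $c\in\{0,1\}$, apply the witness-preserving reduction to $\varphi$ together with the unit clause setting variable $i$ to $c$. Call the result $J_{i,c}$. Make these instances nonempty, connected and mutually disjoint, and choose a variable $u_{i,c}$ in each. Introduce new variables $x_i$ and impose the following constraints.

- **(a)** The template constraints of every $J_{i,c}$.
- **(b)** Two unary gates with output $x_i$. One computes "$\mathrm{val}(u_{i,1})\ne\bot$", and the other computes "$\mathrm{val}(u_{i,0})=\bot$".
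- **(c)** A circuit computing $\varphi(x)$, with its output pinned to true.
- **(d)** For each variable $u$ of $J_{i,c}$, a circuit with inputs $x$ and output $u$. If $x$ satisfies $\varphi$ and $x_i=c$, it computes the image of $u$ under the homomorphism supplied by the reduction. Otherwise it computes $\bot$.

Setting $x=w$, evaluating the circuits and making every variable tight gives a solution.

Now consider any solution. By (b), the values of the $x_i$ are Boolean, and by (c) they equal $w$. The circuits then fix all other values. The component $J_{i,1-w_i}$ has no homomorphism to $Q$, and hence none to $P$. By (F1), its bases are all $\bot$, so its variables are tight. One of the gates in (b) therefore makes $x_i$ tight. Tightness propagates along the circuits to every variable. A tight concept equals its value, so the solution is unique.

To read $w_i$, add the gate $G_h(x_i,x_i,x_i)$ with $h(d,d')=d$, padded with copies of $x_i$. This does not change the solution. Give this example probability $3/4$, and spread the remaining mass almost uniformly over the other constraints. The distribution can be sampled without knowing $w$, and $1/\kappa$ is polynomial in the size of $\varphi$.

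A mistake on $x_i$ costs concept risk at least

$$\frac34\cdot\frac{m-1}{m}\ge\frac9{16}>\frac12.$$

The learner thus returns $w_i$ with probability at least $2/3$. Repeating and taking majorities for each $i$ recovers $w$. Hence NP = RP.

**Part 3.** Polynomial-size PCSP circuits can replace the PCSP algorithm in part 1. This gives polynomial-size circuits for recovery.

Conversely, take PCSP instances $I_1,I_2$ on $n$ variables each. Make each connected, and choose variables $u_1\in I_1$ and $u_2\in I_2$. Impose their template constraints on disjoint sets of variables. Add two unary gates with a common new output $x$, computing "$\mathrm{val}(u_1)\ne\bot$" and "$\mathrm{val}(u_2)=\bot$".

Suppose $I_1\to P$ and $I_2\not\to Q$. There is a tight solution that maps $I_1$ into $P$, maps $I_2$ to $\bot$ and makes $x$ true. In every solution, (F1) forces $u_2$ to be the tight concept $\bot$. So $x$ is determined and true. Symmetrically, $x$ is determined and false when $I_1\not\to Q$ and $I_2\to P$.

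A recovery circuit on $O(n)$ variables thus gives the circuit required by Lemma A.3, with $\Pi_1=\Pi_2=\mathrm{PCSP}(P,Q)$. ∎

### A.4 Proof of Theorem 4.7

**Upper bound on $r_{\mathcal T}$.** Let $x$ be determined in a satisfiable instance $I$, and mark only $x$. If its concept is $a$, then $I\to\Gamma_a$.

If its concept is $b$, then $I\not\to E_b$. Indeed, a homomorphism $u\mapsto e_u$ and a solution $V$ would give a solution $u\mapsto e_u(V(u))$ whose value at $x$ is $e_x(b)\ne b$.

So a circuit for $\Pi_{ab}$ distinguishes these two cases, and by symmetry so does a circuit for $\Pi_{ba}$. Compare every pair of concepts using the smaller of its two circuits. The true concept wins all its comparisons, and no other concept does. This proves the first inequality.

**Upper bound on $s_{\mathcal T}$.** From a marked instance $I$ and a concept $b$, build an ordinary instance $I\otimes b$. Its variables are a query variable $x$ and the pairs $(u,z)$, with $u$ a variable of $I$ and $z\in\mathcal Z$. For every constraint $((u_1,\dots,u_m),y)$ of $I$ and every $\boldsymbol z\in\sigma^{-1}(y)$, include the constraint

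$$\big(((u_1,z_1),\dots,(u_m,z_m)),\ y\big).$$

Finally, identify $(u,b)$ with $x$ for every marked $u$. This instance has three properties.

1. The map $(u,z)\mapsto z$ gives a solution with $x=b$.
2. If $V:I\to\Gamma_a$, then $(u,z)\mapsto V(u)$ gives a solution with $x=a$.
3. Any solution $V'$ with $V'(x)\ne b$ gives a homomorphism $I\to E_b$, namely $u\mapsto V'(u,\cdot)$.

Fix $a\ne b$, and take instances $I_1$ of $\Pi_{ab}$ and $I_2$ of $\Pi_{ba}$ on $n$ variables. Glue $I_1\otimes b$ and $I_2\otimes a$ at $x$. The result has at most $2Ln+1$ variables and is computable by polynomial-size circuits.

Suppose $I_1$ is a yes-instance and $I_2$ is a no-instance. Property 2 for the first half and property 1 for the second give a solution with $x=a$. Property 3 for the second half excludes every other value. So $x$ is determined and equals $a$. Symmetrically, $x$ is determined and equals $b$ when $I_1$ is a no-instance and $I_2$ is a yes-instance.

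Run a recovery circuit on the glued instance. Return $1$ if it outputs $a$, and $2$ otherwise. Lemma A.3 gives

$$\min\{s_{ab}(n),s_{ba}(n)\}\le p(n)\,(r_{\mathcal T}(2Ln+1)+1)$$

for a polynomial $p$ depending only on $\mathcal T$. Taking the maximum over $a\ne b$ completes the proof. ∎
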